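\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{{\bf E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Nearly Logarithmic Regret for Online Quadratic Optimization with Several Unknown Noise Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online quadratic optimization for a linear system in which the decision maker chooses both an input and one of $K$ modes. Each mode has an unknown noise distribution on a finite set. For $K=1$, Tan and Wong proved an $O(\ln T)$ regret bound, and they left the case of several modes open. In that case the optimal offline policy may switch modes according to the state, and the problem is not convex. We propose a learning based control policy whose regret against the optimal switching policy is $O(\ln T\,(\ln\ln T)^{11})$ for Lebesgue almost every collection of distributions. No gap, margin or ergodicity condition is imposed. The same policy has regret $O(\sqrt T)$ for every collection, and $O(\ln T)$ whenever one mode is locally optimal, which includes $K=1$. Lower bounds show that the generic rate is optimal up to the iterated logarithms, and that the exceptional null set cannot be removed.
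\end{abstract}

\section{Introduction}

In a system with asymmetric information, the better informed agent can often influence the statistics that it has to learn. The predator-prey model of Tan and Wong \cite{TW} is an example. The predator selects a move $u(t)$ and a predation mode $i(t)\in\{1,\dots,K\}$. The prey responds with a random step whose distribution depends on the mode and is unknown to the predator. Their relative position obeys
\[
x(t+1)=x(t)+u(t)+w(t),
\]
where the law of $w(t)$ is determined by $i(t)$. The predator pays $\|x(t)\|^2+\|u(t)\|^2$ per step. Its regret is the expected cost in excess of the optimum for known distributions.

The main result of \cite{TW} treats a general linear system with one mode. Substituting sample frequencies into the optimal offline policy gives regret $O(\ln T)$. The single mode problem is now well understood. Fiechtner and Blanchet \cite{FB} showed that, for noise moments in a Gelbrich ball, the minimax regret has the form $c(\ln T-\ln\ln T)+c'+o(1)$. Polylogarithmic regret against linear controllers is also known for changing strongly convex costs \cite{AHS} and for adversarial noise \cite{FS}. In these works, the controller and its benchmark do not choose the noise distribution.

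For several modes, Tan and Wong report that their Gittins index policy has linear regret, and they ask how to make the regret sub-linear. Identifying the best mode is not enough, since switching can beat every fixed mode by an amount linear in $T$. After the reduction in Section II-B, the model is a linear mixture Markov decision process of bounded span. For such processes, optimistic methods give regret of order $\sqrt T$ up to logarithms \cite{Chae}. The faster rates known to us require more structure, such as finitely many ergodic control laws \cite{GL}, finitely many states and actions \cite{Boone}, or a margin condition on the states at which actions are nearly tied \cite{GZ,WBG}. Here the state is continuous, the noise is discrete, and the optimal feedback can be discontinuous, so neither a margin nor mixing can be taken for granted.

In this paper, we show that the rate of \cite{TW} extends to any number of modes, up to a power of $\ln\ln T$, for almost every value of the unknown probabilities. The hypotheses on the system and the noise are those of \cite{TW}. The main step is a sensitivity bound: for almost every parameter, a policy designed with parameter error $\delta$ loses nearly $\delta^2$ per step. We also construct systems on which every policy has regret close to $\sqrt T$ at some exceptional parameter.

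The proof adapts three devices from other fields. They are the telescoping of entropy across scales, as in \cite{Tao}, the dyadic decomposition of additive functionals, as in \cite{PU}, and the convex envelope argument of Alexandrov, Bakelman and Pucci \cite{CC}. To our knowledge, their use in place of a mixing condition in regret analysis is new.

Section II presents the policy and its regret. Section III gives lower bounds, Section IV gives an example, and Section V concludes. The supporting proofs are in the appendices.

{\em Notation}: A prime denotes transpose and $\|\cdot\|$ is the Euclidean norm. We write $\cF_t=\sigma\{w(s):s<t\}$. The symbol $\E^p_x$ denotes expectation under parameter $p$ from initial state $x$. Constants $C$ may change from line to line and never depend on the horizon. A number is {\em dyadic} if it equals $2^j$ for an integer $j$.

\section{State Feedback Control with Mode Selection and Learning}

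\subsection{Problem Formulation}

Let $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$ satisfy
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0 .
\end{equation}
At time $t$ the decision maker chooses $u(t)$ and a mode $i(t)\in\mathbb K=\{1,\dots,K\}$. Given the past and these choices,
\[
prob(w(t)=w_j)=p_{i(t),j},\qquad j=1,\dots,M .
\]
The matrices $A,B$ and the distinct vectors $w_1,\dots,w_M$ are known, and $M\ge2$. The state is observed, so past noises can be recovered from (\ref{sys}).

The unknown parameter $p=(p_{k,j})$ lies in the product $\Theta$ of $K$ simplices. We use the entries with $j<M$ as coordinates. Lebesgue measure and the $\ell_1$ distance $|q-p|$ refer to these coordinates. For $\bS\subseteq\mathbb K$, the distance $|q-p|_\bS$ counts only the modes in $\bS$.

An admissible policy is any causal, possibly randomized, rule for choosing $(u(t),i(t))$. It may depend on $T$. Its index value and regret are
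\[
J_T=\sum_{t=0}^T\E\big[x'(t)Qx(t)+u'(t)Ru(t)\big],\qquad Reg_T(p)=J_T-J_T^*(p),
\]
where $J_T^*(p)$ is the infimum of $J_T$ over all admissible policies. An {\em online} policy is one that does not depend on $p$. We keep the hypotheses of \cite{TW}.

{\em H1) The known weights satisfy $Q\ge0$ and $R>0$.}

{\em H2) The pair $(A,B)$ is stabilizable, and the pair $(A,Q^{1/2})$ is observable.}

\subsection{Preparatory Results}

Let $\hat P>0$ be the stabilizing solution of the Riccati equation
\[
\hat P=Q+A'\hat PA-A'\hat PB\Upsilon^{-1}B'\hat PA,\qquad \Upsilon=R+B'\hat PB .
\]
Put $\Gamma=-\Upsilon^{-1}B'\hat PA$ and $F=A+B\Gamma$, so that $F$ has spectral radius less than one. Write $u=\Gamma x+v$, and define
\[
v_b=\|\Upsilon^{-1}B'\|\,\|\hat P\|\max_j\|w_j\|\sum_{r\ge0}\|F^r\| .
\]
An {\em action} is a pair $a=(v,k)$ with $\|v\|\le v_b$ and $k\in\mathbb K$. Choose a norm in which $F$ is a strict contraction. Let $X$ be a closed ball about the origin in this norm, large enough to contain $x_0$ and to be invariant under all actions and noises. For $x\in X$, set
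\[
c(x,a)=x'Qx+(\Gamma x+v)'R(\Gamma x+v),\qquad
\cP_ph(x,a)=\sum_{j=1}^Mp_{k,j}\,h(Fx+Bv+w_j).
\]
The first lemma is a standard consequence of the contraction.

\begin{lemma}\label{lem1}
Restrict the modes to a nonempty set $\bS\subseteq\mathbb K$. Let $f(x,a)$ be continuous, and $L_f$-Lipschitz in $x$ for every $a$. There exist a unique number $\lambda$ and a $CL_f$-Lipschitz function $h$ on $X$ with $h(0)=0$ such that
\begin{equation}\label{acoe}
\lambda+h(x)=\min_a\{f(x,a)+\cP_ph(x,a)\}.
\end{equation}
For every policy using these actions, $\E_x^p\sum_{s<t}f\ge t\lambda-CL_f$. For a minimizing feedback, $|\E_x^p\sum_{s<t}f-t\lambda|\le CL_f$. The constant $C$ is independent of $p$ and $f$.
\end{lemma}

\textbf{Proof.} See Appendix A. \hfill$\Box$

For $f=c$, denote the solution by $\lambda_\bS(p)$, $h_p^\bS$, and put $\lambda(p)=\lambda_{\mathbb K}(p)\le\lambda_\bS(p)$. If $|\bS|\ge2$, let $\pi_p^\bS$ be any minimizing feedback. If $\bS=\{k\}$, let $\pi_p^\bS$ use the constant input correction
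\begin{equation}\label{single}
v_p=-\Upsilon^{-1}B'(I-F')^{-1}\hat P\mu_p,\qquad \mu_p=\sum_jp_{k,j}w_j .
\end{equation}
This is the stationary form of the offline policy in \cite{TW}. The loss from designing for $q$ when the parameter is $p$ is
\[
\cR_t^\bS(q,p)=\sup_{x\in X}\E_x^p\sum_{s<t}c\big(x(s),\pi_q^\bS(x(s))\big)-t\lambda_\bS(p).
\]

\begin{lemma}\label{lem2}
There is a constant $C$ such that, for all $p,q,\bS,t$ and $T$,
\begin{enumerate}
\item[(i)] $J_T^*(p)\ge(T+1)\lambda(p)-C$;
\item[(ii)] $|\lambda_\bS(q)-\lambda_\bS(p)|\le C|q-p|_\bS$ and $\cR_t^\bS(q,p)\le C(1+t|q-p|_\bS)$;
\item[(iii)] $\cR_t^\bS(q,p)\le C(1+t|q-p|_\bS^2)$ if $|\bS|=1$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} See Appendix B. \hfill$\Box$

The quadratic dependence in (iii) is what produces logarithmic regret for one mode. Our key result is that it nearly survives switching.

\begin{proposition}\label{prop}
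For almost every $p\in\Theta$, there is a constant $C_p$ such that, for all $\bS$, $q$ and $t$,
\begin{equation}\label{key}
\cR_t^\bS(q,p)\le C_p\big(1+t|q-p|_\bS^2\big)\big(\ln\ln(t+16)\big)^{11}.
\end{equation}
\end{proposition}

\textbf{Proof.} See Appendices C and D. \hfill$\Box$

The idea is as follows. A trajectory in a bounded subset of $\mathbb R^n$ can fail to revisit its recent positions on only a few time scales. This limits the response of the closed loop to a change of $p$. As a result, wherever the concave curvature of $\lambda$ is below a suitable threshold, its convex curvature is far below that threshold. Since $\lambda$ is Lipschitz, the two curvatures balance on average, and both must be small at most points. At such points the loss from a parameter error is nearly quadratic.

\subsection{Learning Based Control Policy and Regret Analysis}

Let $T\ge16$ and $n_0=\lceil\ln T\,\ln\ln T\rceil$. At any time, $\hat p_{k,j}$ denotes the frequency of $w_j$ among the noises observed so far in mode $k$. Put $\varepsilon_r=KM\sqrt{2\ln T/r}$. The policy has two steps and stops at the horizon.

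{\em Step 1 (selection of modes)}: Use $v=0$ and proceed in rounds, applying each mode once per round. After round $r$, check whether some mode $k$ satisfies
\[
\lambda_{\{k\}}(q)=\lambda(q)\quad\text{for all }q\in\Theta\text{ with }|q-\hat p|\le\varepsilon_r .
\]
If so, set $\bS=\{k\}$ and go to Step 2. If this has not happened by round $n_0$, choose a nonempty set $\bS$ of least cardinality such that
\begin{equation}\label{test}
\lambda_\bS(\hat p)\le\lambda(\hat p)+(\ln\ln T)^{-1/4}.
\end{equation}

{\em Step 2 (control)}: Run epochs of lengths $1,2,4,\dots$. At the start of each epoch, set $q=\hat p$, and apply $\pi_q^\bS$ throughout that epoch.

\begin{theorem}\label{main}
Under H1)-H2), this policy has the following properties as $T\to\infty$, with constants that may depend on $p$.
\begin{enumerate}
\item[(i)] For almost every $p\in\Theta$,
\[
Reg_T(p)=O\big(\ln T\,(\ln\ln T)^{11}\big).
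\]
\item[(ii)] For every $p\in\Theta$, $Reg_T(p)=O(\sqrt T)$.
\item[(iii)] If $\lambda_{\{k\}}=\lambda$ on a neighborhood of $p$ in $\Theta$ for some $k$, then $Reg_T(p)=O(\ln T)$.
\end{enumerate}
\end{theorem}

\textbf{Proof.}
Fix $p$ and let $T$ be large. Generate the noise from $K$ independent i.i.d. sequences, reading the next entry of sequence $k$ whenever mode $k$ is used. Let $\hat p^{(r)}_{k,j}$ be the frequencies among its first $r$ entries. By Hoeffding's inequality, the event
\[
\mathcal E=\Big\{|\hat p^{(r)}_{k,j}-p_{k,j}|\le\sqrt{2\ln T/r}\ \text{ for all }k,j\text{ and }r\le T+1\Big\}
\]
has probability at least $1-1/T$.

Call $\bS$ {\em minimal} if $\lambda_\bS(p)=\lambda(p)$ and no nonempty proper subset has this property. On $\mathcal E$, Step 1 selects a minimal set. This is immediate if the first test succeeds. Otherwise $|\hat p-p|\le\varepsilon_{n_0}\le C(\ln\ln T)^{-1/2}$. There are finitely many sets, so Lemma \ref{lem2}(ii) shows that (\ref{test}) holds exactly when $\lambda_\bS(p)=\lambda(p)$.

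Next we show that every mode of a minimal set continues to be sampled. Suppose that $\bS$ is minimal, $|\bS|\ge2$, and $|q-p|_\bS\le\varepsilon_{n_0}$. For $k\in\bS$, put
\[
g=\lambda_{\bS\setminus\{k\}}(p)-\lambda(p)>0,\qquad h_1=h_p^{\bS\setminus\{k\}},\qquad h_2=h_q^\bS .
\]
By (\ref{acoe}) and Lemma \ref{lem2}(ii), the following hold along $\pi_q^\bS$:
\begin{align*}
c+\cP_ph_1-h_1&\ge\lambda(p)+g-C\one\{i(t)=k\},\\
c+\cP_ph_2-h_2&\le\lambda(p)+C\varepsilon_{n_0}\le\lambda(p)+g/2 .
\end{align*}
Subtract and sum over an epoch of length $\tau$. Up to a bounded term, the sum of $\cP_p(h_1-h_2)-(h_1-h_2)$ is a martingale with bounded increments. Azuma's inequality therefore gives $c_1\in(0,1]$ and $c_2>0$ such that, if $\tau>n_0$, mode $k$ is used at least $c_1\tau$ times with conditional probability at least $1-e^{-c_2\tau}$.

Say that an epoch of nominal length $\tau$ starts {\em properly} if $\bS$ is minimal and each of its modes has at least $c_1\tau/2$ samples. The sample condition is automatic if $|\bS|=1$ or $\tau\le2n_0$. In the other cases we apply the preceding bound to the previous epoch. A union bound shows that all epochs start properly, except with probability at most
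\[
1/T+C(\ln T)e^{-c_2n_0}\le2/T .
\]
The stage cost is bounded, so improper epochs contribute $O(1)$ in total to the expected cost.

At a proper start, $|q-p|_\bS$ is at most
\[
\chi_\tau=\sum_{k,j}\ \sup_{r\ge c_1\tau/2}|\hat p^{(r)}_{k,j}-p_{k,j}| .
\]
Sample means form a backward martingale, so Doob's inequality gives $\E\chi_\tau^2\le C/\tau$. Properness and the actual length $t\le\tau$ of an epoch are determined at its start. Given the past, a proper epoch has expected cost at most $t\lambda(p)+\cR_t^\bS(q,p)$.

Step 1 costs $O(n_0)$, and there are $O(\ln T)$ epochs. By Lemma \ref{lem2}(i), it remains to sum their expected losses. Proposition \ref{prop} bounds each by $C(\ln\ln T)^{11}$, which proves (i). Lemma \ref{lem2}(ii) bounds each by $C\sqrt\tau$, which proves (ii).

For (iii), note that on $\mathcal E$ the first test succeeds once $2\varepsilon_r$ is smaller than the radius of the neighborhood. This takes $O(\ln T)$ rounds, which is fewer than $n_0$. Thus Step 1 has expected cost $O(\ln T)$, and we may add $|\bS|=1$ to the definition of a proper start. Lemma \ref{lem2}(iii) then bounds the expected loss of each epoch by $C$. \hfill$\Box$

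\begin{remark}
When $K=1$, the condition in (iii) holds at every $p$. Hence Theorem \ref{main} contains the rate in \cite[Theorem 3]{TW}. Part (ii) is in line with the general theory in \cite{Chae}. The main advance is part (i).
\end{remark}

\begin{remark}
The proof of Proposition \ref{prop} does not use the quadratic form of $c$. Suppose that $A$ is stable, the input lies in a compact set, and the stage cost is continuous and Lipschitz in $x\in X$ uniformly in the action. Take $\Gamma=0$, use any fixed input in Step 1, and take every $\pi_q^\bS$ from Lemma \ref{lem1}. Lemma \ref{lem2}(i) is then immediate, and parts (i)-(ii) of Theorem \ref{main} hold with the same proof. This covers nonconvex costs and quantized inputs.
\end{remark}

\section{Lower Bounds on the Regret}

We now show that $\ln T$ is necessary in Theorem \ref{main}(i), and that the exponent $1/2$ in Theorem \ref{main}(ii) cannot be reduced. A policy here means a sequence of online policies, one for each horizon.

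\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] There is a system satisfying H1)-H2) on which every policy has $\limsup_{T}Reg_T(p)/\ln T>0$ for almost every $p$.
\item[(ii)] For each $\beta\in(0,1/2)$, there is a system with $K=2$ satisfying H1)-H2) on which every policy has $\limsup_TReg_T(p)/T^\beta=\infty$ for some fixed $p$ with positive entries.
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Appendix E. \hfill$\Box$

Part (i) is a bound of the classical type in \cite{Ris}. Part (ii) rests on the link between poor margins and polynomial regret, known for bandits with covariates \cite{GZ}. Here the linear dynamics create the poor margin by concentrating the state on a Cantor set.

\section{Illustrative Example}

\begin{example}
Take the scalar predator-prey model with $A=B=Q=R=1$, two modes, and noise values $\pm1$. Suppose first that mode 1 always gives $+1$ and mode 2 always gives $-1$. With a fixed mode, keeping the state bounded requires an average input of magnitude one. Hence $\lambda_{\{1\}},\lambda_{\{2\}}\ge1$.

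With switching, the predator can move to $x=1/2$ and then alternate modes with $u=0$. The state alternates between $\pm1/2$, so Lemma \ref{lem2}(i) gives $\lambda\le1/4$. By Lemma \ref{lem2}(ii), a gap persists for all nearby $p$. On that neighborhood every fixed mode policy has linear regret, even if it knows $p$. The proposed policy has nearly logarithmic regret at almost every point of it.
\end{example}

\section{Conclusions}

We extended the logarithmic regret theorem of \cite{TW} to several noise modes, with the optimal switching policy as the benchmark. For the undiscounted index, this answers the question on sub-linear regret raised there, with a generic rate that is optimal up to a power of $\ln\ln T$.

We do not know whether that factor can be removed. The constants are not uniform in $p$, and we have not bounded the cost of solving (\ref{acoe}) numerically. Unknown system matrices and output feedback are not treated.

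\appendices

\section{Proof of Lemma \ref{lem1}}

Work in the norm in which $F$ has operator norm $\rho<1$, and let $L\le CL_f$ be the Lipschitz constant of $f$ in that norm. The $L/(1-\rho)$-Lipschitz functions on $X$ that vanish at $0$ form a compact convex set in the uniform norm. If $h$ is in this set, the right side $\mathcal Th$ of (\ref{acoe}) has Lipschitz constant at most
\[
L+\rho L/(1-\rho)=L/(1-\rho).
\]
By Schauder's theorem, the continuous map $h\mapsto\mathcal Th-(\mathcal Th)(0)$ has a fixed point. This gives (\ref{acoe}). The actions form a compact set, so a measurable minimizer exists.

Summing (\ref{acoe}) along a trajectory gives both cost bounds. They imply
\[
\lambda=\lim_{t\to\infty}\frac1t\inf_{\text{policies}}\E_x^p\sum_{s<t}f .
\]
Thus $\lambda$ is unique, and it is concave as a function of $f$. \hfill$\Box$

\section{Proof of Lemma \ref{lem2}}

For an arbitrary input $u=\Gamma x+v$, the Riccati equation gives
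\[
c+x_+'\hat Px_+-x'\hat Px=v'\Upsilon v+2w'\hat P(Fx+Bv)+w'\hat Pw,
\]
where $x_+=Fx+Bv+w$. Sum this identity and express the states through past inputs and noises. This yields the following identity, of the kind used in \cite{FS}:
\begin{equation}\label{square}
\sum_{s<t}c+x'(t)\hat Px(t)=\Xi_t+\sum_{s<t}\big[v'(s)\Upsilon v(s)+2v'(s)B'g_t(s)\big].
\end{equation}
Here $g_t(s)=\sum_{r=s}^{t-1}(F')^{r-s}\hat Pw(r)$, and $\Xi_t$ depends only on the initial state and the noises.

(i) By conditioning on the random seed, it suffices to consider deterministic policies. Their modes and inputs are functions of past noises. Keep the mode functions, and replace $v(s)$ by
\[
-\Upsilon^{-1}B'\E[g_t(s)\mid\cF_s].
\]
The law of the noises is unchanged, the expectation of (\ref{square}) does not increase, and the new corrections have norm at most $v_b$. Lemma \ref{lem1} therefore gives, for the original policy,
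\begin{equation}\label{terminal}
\E\sum_{s<t}c+\E[x'(t)\hat Px(t)]\ge t\lambda(p)-C .
\end{equation}

By observability, $R>0$ and boundedness of the noise,
\[
\|x(s)\|^2\le C\Big(1+\sum_{r=s}^{s+n-1}c\Big).
\]
Hence there is $C_1\ge\|x_0\|^2$ such that, if $\E\|x(s)\|^2>C_1$, the $n$ steps starting at $s$ have expected cost at least $n\lambda(p)$. Let $t\le T$ be the last time with $\E\|x(t)\|^2\le C_1$. Use (\ref{terminal}) before $t$, and use blocks of length $n$ after $t$. Then
\[
J_T\ge t\lambda(p)-C+n\lambda(p)\lfloor(T-t)/n\rfloor ,
\]
which proves (i).

(iii) With one mode, the law of the noises does not depend on the policy. Under (\ref{single}) with parameter $q$, the expectation of (\ref{square}) exceeds its minimum by
\[
\sum_{s<t}\big\|\Upsilon^{1/2}\big(v_q+\Upsilon^{-1}B'\E g_t(s)\big)\big\|^2\le C(1+t|q-p|_\bS^2).
\]
The inequality holds because $\E g_t(s)=(I-(F')^{t-s})(I-F')^{-1}\hat P\mu_p$. The minimum is at most $t\lambda_\bS(p)+C$ by Lemma \ref{lem1}.

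(ii) A minimizing feedback for $q$ satisfies
\[
c+\cP_ph_q^\bS-h_q^\bS\le\lambda_\bS(q)+C|q-p|_\bS .
\]
Summing gives $\lambda_\bS(p)\le\lambda_\bS(q)+C|q-p|_\bS$, and symmetry gives the Lipschitz bound. The same sum then bounds $\cR_t^\bS$ for $|\bS|\ge2$. The case $|\bS|=1$ follows from (iii). \hfill$\Box$

\section{A Recurrence Lemma}

This appendix is deterministic. Let $N$ be a dyadic integer, and let $Y_0,\dots,Y_{N-1}$ take values in a finite set $\mathcal Y$. For a dyadic integer $L\le N$, an {\em $L$-block} is a set of times $[jL,(j+1)L)\subseteq[0,N)$. Let $\nu_I$ be the empirical distribution of $Y$ on a block $I$. Let $H_L$ be the average Shannon entropy of $\nu_I$ over the $L$-blocks. By concavity,
\[
0=H_1\le H_2\le H_4\le\dots\le H_N\le\ln|\mathcal Y| .
\]

\begin{lemma}\label{rec}
Let $\Lambda\ge16$ and $d$ be dyadic, with $\Lambda\le d\le N/\Lambda^2$. Define
\[
\eta_d=H_{\Lambda^2d}-H_{d/\Lambda}+1/\Lambda,\qquad
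\zeta_t=\inf\{s\ge0:Y_{t+d+s}=Y_t\},
\]
with $\inf\emptyset=\infty$. Each time $t$ can be declared good or bad, using only $t$ and $Y_0,\dots,Y_t$, so that good times satisfy $t+4\Lambda d<N$ and the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] At most $CN\eta_d\ln\Lambda$ times are bad.
\item[(b)] At most $CN\eta_d$ good times have $\zeta_t\ge2d/\Lambda$.
\item[(c)] For dyadic $L\in[d,\Lambda d]$, at most $CN\eta_d\,d/L$ good times have $\zeta_t\ge3L$.
\end{enumerate}
\end{lemma}

\textbf{Proof.}
Call the $\Lambda^2d$-blocks {\em windows}. For a smaller block $I$, let $D(I)$ be the Kullback-Leibler divergence of $\nu_I$ from the empirical distribution of its window. For dyadic $L\in[d/\Lambda,\Lambda d]$, the average of $D(I)$ over the $L$-blocks is
\begin{equation}\label{avg}
H_{\Lambda^2d}-H_L\le\eta_d .
\end{equation}
The divergence of $\nu$ from $\tilde\nu$ dominates $\sum_y(\sqrt{\nu(y)}-\sqrt{\tilde\nu(y)})^2$. Hence, for blocks $I_1,I_2$ in the same window,
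\begin{equation}\label{hell}
\nu_{I_1}\{y:\nu_{I_2}(y)\le\nu_{I_1}(y)/4\}
\le4\sum_y\Big(\sqrt{\nu_{I_1}(y)}-\sqrt{\nu_{I_2}(y)}\Big)^2
\le8\big(D(I_1)+D(I_2)\big).
\end{equation}

Declare the first and last $4\Lambda d$ times of each window bad. There are $8N/\Lambda$ of these. For any other time $t$, all blocks used below lie in its window. Let $I$ be the $d$-block containing $t$. For dyadic $L\in[d,\Lambda d]$, let $W$ be the $L$-block containing $t$, and let $W^-=W-L$. Declare $t$ bad if, for some such $L$,
\begin{equation}\label{crowd}
\#\{s\in I:s\le t,\ Y_s=Y_t\}>4d\,\nu_{W^-}(Y_t).
\end{equation}
All remaining times are good. This rule uses no symbol after time $t$.

(a) Condition (\ref{crowd}) implies $\nu_I(Y_t)>4\nu_{W^-}(Y_t)$. By (\ref{hell}), it holds for at most $8d(D(I)+D(W^-))$ times in $I$. By (\ref{avg}), the total is at most $16N\eta_d$ for each of the $1+\log_2\Lambda$ values of $L$.

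(b) Let $I_1$ be the $(d/\Lambda)$-block containing $t$, and let $I_2=I_1+d+d/\Lambda$. Then $I_2\subseteq[t+d,\,t+d+2d/\Lambda)$. If $\zeta_t\ge2d/\Lambda$, it follows that $\nu_{I_2}(Y_t)=0$. Apply (\ref{hell}), sum over $I_1$, and use (\ref{avg}).

(c) Fix an $L$-block $W$ and a symbol $y$. Consider the good times $t\in W$ with $Y_t=y$ and $\zeta_t\ge3L$. Any two of them are less than $d$ apart, since otherwise the earlier one would have $\zeta_t<L$. They therefore occupy at most two $d$-blocks. As (\ref{crowd}) fails at each of them, their number is at most $8d\,\nu_{W^-}(y)$.

If one such $t$ exists, then $y$ is absent from the block $W^+=W+2L$, because $W^+\subseteq[t+d,\,t+d+3L)$. Summing over $y$ and using (\ref{hell}), the count in $W$ is at most
\[
8d\,\nu_{W^-}\{y:\nu_{W^+}(y)=0\}\le64d\big(D(W^-)+D(W^+)\big).
\]
Summing over $W$ gives at most $128N\eta_d\,d/L$. \hfill$\Box$

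\section{Proof of Proposition \ref{prop}}

There are finitely many sets $\bS$, and $\cR_t^\bS$ depends only on the modes in $\bS$. Singletons are covered by Lemma \ref{lem2}(iii). By Fubini's theorem, we may therefore take $\bS=\mathbb K$, with $\pi_q$ a minimizing feedback, and drop $\bS$ from the notation.

Fix $\gamma>0$, and let $\Theta_\gamma$ be the set of parameters whose entries are all at least $\gamma$. Let $p\in\Theta_\gamma$. For an integer $\ell$, set
\[
\kappa=\ell^{11},\qquad \alpha=12\kappa,\qquad \delta_\ell=2^{-2^\ell}.
\]
Until the last subsection, constants depend only on the system and $\gamma$, and $\ell$ is assumed larger than such a constant.

\subsection{Perturbation of the Cost}

Define the Bellman gap
\[
\Delta=c+\cP_ph_p-h_p-\lambda(p)\ge0 .
\]
For a coordinate $e=(k,j)$ with $j<M$, which we also regard as a unit vector, put
\[
\varphi_e(x,a)=\one\{a\text{ has mode }k\}\big[h_p(Fx+Bv+w_j)-h_p(Fx+Bv+w_M)\big].
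\]
These functions are bounded by $C$ and $C$-Lipschitz in $x$. Moreover,
\begin{equation}\label{lin}
\cP_qh_p-\cP_ph_p=\sum_e(q_e-p_e)\varphi_e .
\end{equation}

By Lemma \ref{lem1} and its proof, the optimal average of $\Delta+r\varphi_e$ under $p$ is a concave, $C$-Lipschitz function of $r$ that vanishes at $0$. Let $\bar\varphi_e$ be a supergradient at $0$, and set $\phi_e=\varphi_e-\bar\varphi_e$. The optimal average $\psi_e(r)$ of $\Delta+r\phi_e$ is then concave and nonpositive. Consequently
\[
\omega_e(r)=-\psi_e(r)-\psi_e(-r),\qquad r\ge0,
\]
is nondecreasing, and $0\le\omega_e(r)\le Cr$. Call $e$ {\em flat down to $\delta$} if
\[
\omega_e(r)\le\alpha r^2\qquad\text{for all }r\in[\delta,1].
\]

Along the trajectory of a time-invariant feedback, write
\[
G(\sigma,\tau)=\sum_{\sigma\le t<\tau}\Delta,\qquad S_e(\sigma,\tau)=\sum_{\sigma\le t<\tau}\phi_e .
\]
If $e$ is flat down to $\delta$, then for bounded stopping times $\sigma\le\tau$ and every $r\ge\delta$,
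\begin{equation}\label{bal}
\big|\E^p[S_e(\sigma,\tau)\mid\cF_\sigma]\big|
\le\E^p\Big[\frac{G(\sigma,\tau)+C\|x(\tau)-x(\sigma)\|}{r}+\alpha r(\tau-\sigma)\Bigm|\cF_\sigma\Big].
\end{equation}
Indeed, for $r\le1$, Lemma \ref{lem1} gives $C$-Lipschitz functions $h_\pm$ with
\[
\Delta\pm r\phi_e+\cP_ph_\pm-h_\pm\ge\psi_e(\pm r)\ge-\alpha r^2 .
\]
Optional stopping yields (\ref{bal}). For $r>1$, it follows from $|\phi_e|\le\alpha$.

\subsection{Change of the Noise Distribution}

For $\delta\in[\delta_\ell,\ell^{-5}]$, let $N$ be the dyadic integer with
\begin{equation}\label{N}
\tfrac12\ell^{-10}<N\delta^2\le\ell^{-10}.
\end{equation}
Then $\alpha N\delta^2\le12\ell$, and there are at most $2^{\ell+2}$ dyadic integers $d\le N$. Abbreviate $G=G(0,N)$ and $S_e=S_e(0,N)$. If $e$ is flat down to $\delta$, then (\ref{bal}) with $r=2\delta$ gives
\begin{equation}\label{half}
\delta|\E_x^pS_e|\le\tfrac12\E_x^pG+C\ell .
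\end{equation}
Put $\bar\lambda(q)=\lambda(p)+\sum_e(q_e-p_e)\bar\varphi_e$.

\begin{lemma}\label{change}
Let $|q-p|\le\delta$, and suppose that every $e$ with $q_e\ne p_e$ is flat down to $\delta$. For any time-invariant feedback, let $b=\max\{12\ell,\ \sup_x\E_x^pG\}$. Then, for all $x\in X$,
\begin{equation}\label{transfer}
\Big|\E_x^q\sum_{t<N}c-N\bar\lambda(q)-\E_x^p\Big[G+\sum_e(q_e-p_e)S_e\Big]\Big|\le\frac{Cb}{\ell}.
\end{equation}
\end{lemma}

\textbf{Proof.}
By (\ref{lin}) and telescoping of $h_p$,
\[
\E_x^q\sum_{t<N}c=N\bar\lambda(q)+\E_x^q\Big[G+\sum_e(q_e-p_e)S_e\Big]+O(1).
\]
It therefore suffices to prove, for each flat $e$, that
\begin{equation}\label{goal}
|\E_x^qG-\E_x^pG|\le Cb/\ell,\qquad \delta|\E_x^qS_e-\E_x^pS_e|\le Cb/\ell .
\end{equation}
Below, $\E=\E^p_x$, and $d$ ranges over the dyadic integers up to $N$.

{\em Step 1: conditional sums.} For $0\le t<N$, define
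\[
f_{t,d}=\frac{|\E[S_e(t,\min\{t+d,N\})\mid\cF_t]|}{\sqrt{\alpha bd}} .
\]
We claim that
\begin{equation}\label{fsum}
f_{t,d}\le C,\qquad \sum_d\frac1N\sum_{t<N}\E f_{t,d}\le C\ell^3 .
\end{equation}
If $\theta\ge\sqrt{d/N}$, then $r=\theta\sqrt{b/(\alpha d)}\ge\delta$, since $b\ge\alpha N\delta^2$. As $b\ge1$, inequality (\ref{bal}) gives
\begin{equation}\label{scaled}
\frac{|\E[S_e(\sigma,\tau)\mid\cF_\sigma]|}{\sqrt{\alpha bd}}
\le\E\Big[\frac{G(\sigma,\tau)}{\theta b}+\frac{C\|x(\tau)-x(\sigma)\|}{\theta}+\frac{\theta(\tau-\sigma)}{d}\Bigm|\cF_\sigma\Big].
\end{equation}
By the Markov property, $\E[G(t,N)\mid\cF_t]\le b$. Taking $\theta=1$ proves $f_{t,d}\le C$.

Let $\Lambda=4^\ell$. Partition $X$ into at most $(C\Lambda)^n$ cells of diameter at most $1/\Lambda$, and let $Y_t$ be the cell of $x(t)$. Fix $d\in[\Lambda,N/\Lambda^2]$ and apply Lemma \ref{rec} to each trajectory. Write
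\[
\bar\eta_d=\E\eta_d,\qquad \langle V_t\rangle=\frac1N\sum_{t<N}\E\big[V_t\one\{t\text{ is good}\}\big].
\]
The event that $t$ is good belongs to $\cF_t$. On that event, define the stopping times
\[
\sigma_t=t+d+\min\{\zeta_t,2d/\Lambda\},\qquad \tau_t=t+d+\min\{\zeta_t,3\Lambda d\}.
\]
Since $\tau_t-t\le4\Lambda d$, each time belongs to at most $4\Lambda d$ of the intervals $[t,\tau_t)$. Hence
\begin{equation}\label{g}
\langle G(t,\tau_t)\rangle\le4\Lambda d\,b/N\le4b/\Lambda .
\end{equation}
With $L$ ranging over the dyadic numbers in $[d,\Lambda d]$, we also have
\begin{align*}
\tau_t-\sigma_t&\le3d\,\one\{\zeta_t\ge2d/\Lambda\}+\sum_L3L\,\one\{\zeta_t\ge3L\},\\
\|x(\tau_t)-x(\sigma_t)\|&\le C\one\{\zeta_t\ge2d/\Lambda\},\\
\|x(\tau_t)-x(t)\|&\le1/\Lambda+C\one\{\zeta_t\ge3\Lambda d\}.
\end{align*}
Parts (b) and (c) of Lemma \ref{rec} imply
\begin{equation}\label{three}
\langle\tau_t-\sigma_t\rangle\le C\ell d\,\bar\eta_d,\qquad
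\langle\|x(\tau_t)-x(\sigma_t)\|\rangle\le C\bar\eta_d,\qquad
\langle\|x(\tau_t)-x(t)\|\rangle\le\frac{1+C\bar\eta_d}{\Lambda}.
\end{equation}

Now decompose
\[
S_e(t,t+d)=S_e(t,\tau_t)-S_e(t+d,\sigma_t)-S_e(\sigma_t,\tau_t).
\]
Apply (\ref{scaled}) to these three terms with $\theta=\Lambda^{-1/2}$, $\Lambda^{1/2}$ and $1$, respectively. These values are allowed because $d/N\le\Lambda^{-2}$. Condition on $\cF_t$ and average over good times. By (\ref{g}) and (\ref{three}), the three contributions to $\langle f_{t,d}\rangle$ are at most
\[
C\Lambda^{-1/2}(1+\ell\bar\eta_d),\qquad C\Lambda^{-1/2},\qquad C(\Lambda^{-1}+\ell\bar\eta_d).
\]
Here the first bound uses $\tau_t-t\le2d+(\tau_t-\sigma_t)$. The second uses $\sigma_t-(t+d)\le2d/\Lambda$ and the boundedness of $X$. Bad times contribute at most $C\ell\bar\eta_d$ by part (a). Thus
\begin{equation}\label{onescale}
\frac1N\sum_{t<N}\E f_{t,d}\le C(2^{-\ell}+\ell\bar\eta_d).
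\end{equation}
Each increment $H_{2L}-H_L$ occurs in at most $\log_2\Lambda^3=6\ell$ of the numbers $\eta_d$. Since $H_N\le C\ell$, we obtain $\sum_d\bar\eta_d\le C\ell^2$. Summing (\ref{onescale}) therefore gives at most $C\ell^3$. At most $6\ell+1$ values of $d$ lie outside $[\Lambda,N/\Lambda^2]$, and each contributes at most $C$. This proves (\ref{fsum}).

{\em Step 2: likelihood ratios.} Let $Z_t$ be the likelihood ratio of $q$ to $p$ on $\cF_t$, with $Z_t=1$ for $t\le0$. Then $Z_{t+1}=Z_t(1+\xi_t)$, where $\E[\xi_t\mid\cF_t]=0$ and $|\xi_t|\le\delta/\gamma$. Hoeffding's lemma and $1+\xi\le e^\xi$ give
\[
\|Z_t\|_{L^\ell}\le\exp\big(\ell N\delta^2/(2\gamma^2)\big)\le C,\qquad t\le N .
\]
For $\ell\ge2$, Burkholder's inequality \cite{Bur} bounds the $L^\ell$ norm of a sum of martingale differences by $\ell-1$ times that of its square function. With Minkowski's inequality, this yields
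\begin{equation}\label{U}
\|U_{t,d}\|_{L^\ell}\le C_2\ell,\qquad U_{t,d}=\frac{|Z_t-Z_{t-d}|}{\delta\sqrt d},\quad t\le N .
\end{equation}
Writing $\Delta_t$ for the gap at time $t$, we have
\[
\E G^2\le2\E\sum_{t<N}\Delta_t\,\E[G(t,N)\mid\cF_t]\le2b^2 .
\]
Hence $|\E[(Z_N-1)G]|\le C\ell\delta\sqrt N\,b\le C\ell^{-4}b$. This is the first part of (\ref{goal}).

For the second part, telescope the moving averages of $Z$ of lengths $1,2,4,\dots,N$. For $t<N$, this gives
\[
Z_t-1=\sum_da_d\sum_{s=t-d+1}^t(Z_s-Z_{s-d}),
\]
where $a_d=1/(2d)$ for $d<N$ and $a_N=1/N$. Multiply by the value of $\phi_e$ at time $t$, which is $\cF_t$-measurable. Sum over $t$ and condition each term on $\cF_s$. Terms with $s<0$ vanish, so
\[
|\E_x^qS_e-\E_x^pS_e|\le\delta N\sqrt{\alpha b}\ \sum_d\frac1N\sum_{s=0}^{N-1}\E[U_{s,d}f_{s,d}].
\]
Split each expectation according to whether $U_{s,d}\le2C_2\ell$. By (\ref{U}) and $f_{s,d}\le C$,
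\[
\E[U_{s,d}f_{s,d}]\le2C_2\ell\,\E f_{s,d}+\frac{C\,\E U_{s,d}^\ell}{(2C_2\ell)^{\ell-1}}
\le C\ell\big(\E f_{s,d}+2^{-\ell}\big).
\]
Using (\ref{fsum}), (\ref{N}) and $b\ge\ell$, we conclude that
\[
\delta|\E_x^qS_e-\E_x^pS_e|\le C\ell^4N\delta^2\sqrt{\alpha b}\le C\sqrt{b/\ell}\le Cb/\ell .
\]
This proves (\ref{goal}). \hfill$\Box$

\subsection{Flatness at Most Parameters}

\begin{lemma}\label{measure}
For each coordinate $e$, the parameters $p\in\Theta_\gamma$ at which $e$ is not flat down to $\delta_\ell$ lie in a set of measure at most $C/\ell$.
\end{lemma}

\textbf{Proof.}
Define $\Omega_e(r)=2\lambda(p)-\lambda(p+re)-\lambda(p-re)$ for $0\le r\le\gamma$.

{\em Step 1: comparison of curvatures.} Suppose that $e$ is flat down to $\delta\in[\delta_\ell,\ell^{-5}]$. For $r=\pm\delta$, take a minimizing feedback for the cost $\Delta+r\phi_e$ under $p$. Lemma \ref{lem1} gives
\[
\E_x^p[G+rS_e]\le N\psi_e(r)+C\le C\qquad\text{for all }x .
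\]
By (\ref{half}), this feedback has $b\le C\ell$. Run it under $q=p+re$, where its cost is at least $N\lambda(q)-C$. Lemma \ref{change} gives
\[
\lambda(p+re)\le\lambda(p)+r\bar\varphi_e+\psi_e(r)+C/N .
\]
Adding the inequalities for the two signs, we obtain
\begin{equation}\label{self}
0\le\omega_e(\delta)\le\Omega_e(\delta)+C\ell^{10}\delta^2 .
\end{equation}

{\em Step 2: induction over scales.} Call $p$ {\em regular} if $\Omega_e(r)\le2\kappa r^2$ for all dyadic $r\in[\delta_\ell,\ell^{-5}]$. The regular parameters form a closed set. We claim that, at such a parameter,
\begin{equation}\label{ind}
\omega_e(r)\le3\kappa r^2\qquad\text{for all dyadic }r\in[\delta_\ell,1].
\end{equation}
For $r>\ell^{-5}$, this follows from $\omega_e(r)\le Cr$. Let $\delta\in[\delta_\ell,\ell^{-5}]$ be dyadic, and assume (\ref{ind}) at all larger dyadic numbers. For any $r\in[\delta,1]$, there is a dyadic $r_1\in[2\delta,1]$ with $r\le r_1\le2r$. Monotonicity gives
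\[
\omega_e(r)\le3\kappa r_1^2\le\alpha r^2 .
\]
So $e$ is flat down to $\delta$, and (\ref{self}) yields
\[
\omega_e(\delta)\le(2\kappa+C\ell^{10})\delta^2\le3\kappa\delta^2 .
\]
This completes the induction. In particular, at every regular parameter, $e$ is flat down to $\delta_\ell$ and
\begin{equation}\label{convex}
\Omega_e(\delta_\ell)\ge-C\ell^{10}\delta_\ell^2 .
\end{equation}

{\em Step 3: counting regular points.} Fix all coordinates except $z=p_e$. Suppose that this line meets $\Theta_\gamma$ in a nonempty interval $I$. Extend $I$ by $\gamma$ at each end, which stays within $\Theta$. Intersect the extended interval with a grid $z_0+\delta_\ell\mathbb Z$. On this grid, let $\check\Phi$ be the greatest convex minorant of
\[
\Phi(z)=\lambda(z)+\kappa z^2 .
\]
Call $z$ a contact point if $\check\Phi(z)=\Phi(z)$. At a contact point, every centered second difference of $\Phi$ on the grid is nonnegative. Thus contact points in $I$ are regular.

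The two ends of the grid are contact points, and $\check\Phi$ is affine between consecutive contact points $z_1<z_2$. At a grid point $z$ strictly between them, $\Phi$ lies above its chord. The Lipschitz property of $\lambda$ then gives
\[
\kappa(z-z_1)(z_2-z)\le C\,\frac{(z-z_1)(z_2-z)}{z_2-z_1}.
\]
Hence $z_2-z_1\le C/\kappa$. This also holds if there is no intermediate point, since $\delta_\ell\le1/\kappa$. The slope of the chord is $\kappa(z_1+z_2)+O(1)$. Therefore both slopes of $\check\Phi$ at any grid point $z\in I$ equal $2\kappa z+O(1)$.

Let $I$ contain $N_1$ grid points, of which $N_0$ are not contact points. Consider the second differences of $\check\Phi$ with step $\delta_\ell$ at these $N_1$ points. They telescope, so their sum is at least $2\kappa N_1\delta_\ell^2-C\delta_\ell$. They vanish away from contact points. At a contact point, the second difference of $\check\Phi$ is at most that of $\Phi$, which is at most $(2\kappa+C\ell^{10})\delta_\ell^2$ by (\ref{convex}). Consequently
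\[
2\kappa N_1\delta_\ell^2-C\delta_\ell\le(N_1-N_0)(2\kappa+C\ell^{10})\delta_\ell^2 .
\]
Since $N_1\delta_\ell\le2$, we get $N_0\delta_\ell\le C\ell^{10}/\kappa=C/\ell$. Thus every such grid has at most $C/(\ell\delta_\ell)$ irregular points in $I$. Integrating over $z_0\in[0,\delta_\ell)$ and over the other coordinates proves the lemma. \hfill$\Box$

\subsection{Loss of the Estimated Policy}

Apply Lemma \ref{measure} to dyadic $\ell$, for which $\sum1/\ell<\infty$. By the Borel-Cantelli lemma, for almost every $p\in\Theta_\gamma$ there is $\ell_0$ such that every coordinate is flat down to $\delta_\ell$ for all dyadic $\ell\ge\ell_0$. Letting $\gamma$ decrease to zero along a sequence covers almost every $p\in\Theta$. Fix such a $p$, and now allow constants to depend on it.

Given $q$ and $t\ge1$, take the least dyadic $\ell\ge\ell_0$ with $\delta_\ell\le t^{-1/2}$. Then $\ell\le C\ln\ln(t+16)$. Set
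\[
\delta=\max\{|q-p|,\ t^{-1/2}\}.
\]
It suffices to prove $\cR_t(q,p)\le C\ell^{11}t\delta^2$. If $\delta>\ell^{-5}$, this follows from $\cR_t\le Ct$. Otherwise choose $N$ by (\ref{N}).

First apply Lemma \ref{change} to $\pi_p$, for which $G=0$ and $b=12\ell$. Its cost under $q$ is at least $N\lambda(q)-C$, so (\ref{half}) gives
\[
N\lambda(q)\le N\bar\lambda(q)+C\ell .
\]
Next apply Lemma \ref{change} to $\pi_q$, whose cost under $q$ is at most $N\lambda(q)+C$. Using (\ref{half}) again, we obtain for every $x$
\[
N\lambda(q)\ge N\bar\lambda(q)+\tfrac12\E_x^pG-C\ell-Cb/\ell .
\]
Together these inequalities give $b\le C\ell+Cb/\ell$ for $\pi_q$, where $C$ depends only on the system and $\gamma$. Since $b$ is finite and $\ell_0$ may be taken large, $b\le C\ell$.

Finally, split $[0,t)$ into intervals of length at most $N$. The definition of $\Delta$ and the Markov property give
\[
\cR_t(q,p)\le C+\sup_x\E_x^pG(0,t)\le C+C\ell(1+t/N)\le C\ell^{11}t\delta^2 ,
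\]
where the last step uses (\ref{N}) and $t\delta^2\ge1$. This proves (\ref{key}). \hfill$\Box$

\section{Proof of Theorem \ref{lower}}

We use the Bretagnolle-Huber inequality \cite{Tsy}: if two laws have Kullback-Leibler divergence $D$, then the two error probabilities of any test between them sum to at least $e^{-D}/2$.

(i) Take $A=0$, $B=Q=R=1$ and $K=1$. Let $w(t)\in\{0,1\}$ have mean $\theta$. Completing the square gives
\[
Reg_T(\theta)\ge2\sum_{t<T}r_t(\theta),\qquad r_t(\theta)=\E(u(t)+\theta/2)^2 .
\]
Suppose that $Reg_T=o(\ln T)$ on a set of positive measure. By Egorov's theorem, this holds uniformly on a compact set $E\subset(0,1)$ of positive measure.

If $\theta$ and $\theta+t^{-1/2}$ both belong to $E$, the corresponding laws of the first $t$ noises have bounded divergence. Hence
\[
r_t(\theta)+r_t(\theta+t^{-1/2})\ge c_3/t ,
\]
with $c_3>0$ independent of the policy. For large $t$, such $\theta$ fill at least half of $E$, by continuity of translation in $L^1$. Integrating and summing gives $\int_EReg_T\,d\theta\ge c_4\ln T-C$ with $c_4>0$, a contradiction.

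(ii) Choose $\rho\in(0,1/3)$ so small that
\[
\beta_1=\frac12-\frac{\ln2}{2\ln(1/\rho)}>\beta .
\]
Take $B=0$, $Q=I$, $R=1$, $x_0=[1/8\ \ 0]'$, and the stable system
\[
x_1(t+1)=\rho x_1(t)+w^{(1)}(t),\qquad x_2(t+1)=x_1(t)+w^{(2)}(t).
\]
In each mode the two noise components are independent, and $w^{(1)}$ is uniform on $\{(1-\rho)/8,\ 3(1-\rho)/8\}$. The component $w^{(2)}$ takes the values $-1,0,1$ with probabilities
\[
\Big(\frac14,\frac12,\frac14\Big)\ \text{in mode 1},\qquad
\Big(\frac{1+\theta}2,\ \frac12-\theta,\ \frac\theta2\Big)\ \text{in mode 2},
\]
where $\theta\in[1/8,3/8]$.

The modes do not affect $x_1$. Choosing mode 2 instead of mode 1 changes the conditional mean of $x_2(t+1)^2$ by $\theta-x_1(t)$. Thus the regret is at least
\[
V_T(\theta)=\sum_{t<T}\E\big[(\theta-x_1(t))^+\one\{i(t)=2\}+(x_1(t)-\theta)^+\one\{i(t)=1\}\big].
\]
This function is continuous in $\theta$, because there are finitely many histories of modes and noises.

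Let $\mathcal C\subset[1/8,3/8]$ be the Cantor set generated by the two maps $z\mapsto\rho z+w^{(1)}$. At level $r$, its construction has $2^r$ intervals of length $\rho^r/4$. For $t\ge r$, the state $x_1(t)$ lies in each of them with probability $2^{-r}$.

Take any level $r$ interval, with endpoints $\theta_0<\theta_1$ in $\mathcal C$, and put $T=\lceil\rho^{-2r}\rceil$. Its second subinterval at level $r+2$ is at distance at least $(1-\rho)\rho^{r+1}/4$ from both endpoints. When $x_1(t)$ lies there, the better mode is 2 under $\theta_0$ and 1 under $\theta_1$. Conditionally on the entire sequence $w^{(1)}$, the two laws of the history have divergence at most $CT\rho^{2r}\le C$. Apply the testing inequality conditionally and sum over $r+2\le t<T$. For large $r$, this gives
\begin{equation}\label{cantor}
V_T(\theta_0)+V_T(\theta_1)\ge c_5T(\rho/2)^r\ge c_6T^{\beta_1},
\end{equation}
with positive constants independent of the interval.

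Suppose that $\sup_TV_T(\theta)/T^\beta<\infty$ for every $\theta\in\mathcal C$. Then the closed sets
\[
\{\theta\in\mathcal C:V_T(\theta)\le jT^\beta\text{ for all }T\},\qquad j=1,2,\dots,
\]
cover $\mathcal C$. By Baire's theorem, one of them contains a nonempty relatively open subset of $\mathcal C$. It therefore contains both endpoints of intervals of arbitrarily high level, which contradicts (\ref{cantor}). \hfill$\Box$

\end{document}
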